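# Usable Rewards: How Accurately Must the Output of Inverse RL Be Optimized?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reward learned by Inverse Reinforcement Learning (IRL) is meant to be passed to an RL algorithm, which optimizes it only approximately. Such a reward is *usable* if all of its near-optimal policies perform well under the expert's true reward. Neither feasibility nor compatibility with the demonstrations ensures this. We determine, up to logarithmic factors, the best possible usability guarantee for *every* convex symmetric reward class, every optimization error $\eta$, and every expert suboptimality $\Delta$, with no assumption on the dynamics. The answer is governed by a *dual* dimension of the class, which can be exponentially larger or smaller than the dimension governing the number of demonstrations. For binary rewards of dual VC dimension $v$, the minimax loss relative to an arbitrary expert is $\Theta((v\eta)^{1/3})$. For high-dimensional Euclidean rewards it is $\Theta(\eta^{1/3})$, even if the expert is optimal. The upper bounds are attained by a random reward from the class, computable from estimates of reward compatibility. The lower bounds hold for all bounded rewards.

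**Keywords:** Inverse Reinforcement Learning, Reward Compatibility, Reward Hacking, General Function Approximation, Dual VC Dimension

## 1. Introduction

Inverse Reinforcement Learning (IRL) recovers a reward function from the behavior of an expert (Ng and Russell, 2000). Since many rewards explain the same behavior, recent theory has focused on describing all of them. Metelli et al. (2021, 2023) estimate the *feasible set* of rewards under which the expert is optimal. Lazzati, Mutti and Metelli (2025) estimate the *compatibility* of each reward, namely the expert's suboptimality under it, and show that this is possible in large state spaces.

An application, however, needs one reward to optimize, and the optimizer returns an $\eta$-optimal policy over which we have no further control. Lazzati et al. (2025, Section 7) therefore ask when every $\eta$-optimal policy for a learned reward is $f(\eta)$-optimal for the true one. They observe that it is not enough for the reward to be compatible, or feasible, or even to make the expert uniquely optimal. The sufficient conditions they give are strong. One requires all near-optimal policies to match the expert's visitation distribution in 1-norm. The other requires uniform closeness to the true reward, which they show demonstrations cannot provide.

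This leaves a basic question. *Given a class containing the true reward, can IRL always return a usable reward, and what is the best function $f$?*

**Contributions.** We answer this question for general reward classes.

- We define the *usability modulus* $\mathcal U(\eta,\Delta)$, the minimax loss relative to a $\Delta$-suboptimal expert under worst-case $\eta$-optimization. We characterize it, class by class and up to logarithms, through a dual shattering dimension (Section 3 and Table 1).
- We construct usable rewards by a random walk that starts from an average of plausible rewards and subtracts them one at a time (Section 4).
- We prove matching lower bounds, valid even when the environment and the expert are known exactly (Section 5).
- We show that the two estimates used by Lazzati et al. (2025) to classify rewards suffice to learn a usable one (Section 6).

| Reward class | Expert | Usability modulus (capped at 1) |
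|---|---|---|
| Any class | any $\Delta$ | $\widetilde\Theta(\Gamma(\eta,\Delta))$, see Eq. (1) |
| Binary rewards, dual VC dimension $v$ | arbitrary | $\Theta((v\eta)^{1/3})$ |
| All rewards on $S$ outcomes | arbitrary | $\Theta((\eta\log S)^{1/3})$ |
| Euclidean ball, high dimension | any $\Delta$ | $\Theta(\eta^{1/3})$ |
| Worst class with $N$ linear parameters | any $\Delta$ | $\widetilde\Theta(N\eta+(N\eta)^{1/3}\Delta^{2/3})$ |

*Table 1: Minimax loss relative to the expert. Utilities are divided by the horizon. No rate depends on the size of the state space or on the horizon, except through the reward class.*

## 2. Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$. The symbols $\lesssim,O,\Theta$ hide absolute constants, and a tilde also hides logarithms. Variables $\sigma_i$ are independent uniform signs. Let $\mathcal X$ be a measurable space of *outcomes*. A *lottery* is a probability measure $p$ on $\mathcal X$, and $\langle f,p\rangle=\int f\,dp$. The set $\mathcal Y$ of differences of two lotteries is convex and symmetric. With $\operatorname{osc}f=\sup f-\inf f$, we have $|\langle f,y\rangle|\le\operatorname{osc}f$ for $y\in\mathcal Y$.

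**Environments.** An environment is a finite-horizon Markov Decision Process (MDP) without reward, together with a map $o:\mathcal S\times\mathcal A\times[H]\to\mathcal X$. The map specifies what a reward may depend on: the whole triple $(s,a,h)$, the state only, or a feature vector. A policy $\pi$ induces the lottery $d^\pi$, which is the law of $o(s_h,a_h,h)$ at a uniformly random stage $h$.

**Rewards.** Let $\mathfrak R$ be the set of measurable $r:\mathcal X\to\mathbb R$ with $\operatorname{osc}r\le1$. Additive constants play no role, so we fix $x_0\in\mathcal X$ and shift rewards to have $r(x_0)=0$. Then $|r|\le1$. We set $J^\pi(r)=\langle r,d^\pi\rangle$ and $J^*(r)=\sup_\pi J^\pi(r)$. These are the usual utilities divided by $H$.

The true reward lies in a known class $\mathcal R\subseteq\mathfrak R$ that is convex, symmetric, and totally bounded in the sup norm. The last condition holds, for instance, if $\mathcal X$ is finite or $\mathcal R$ is finite-dimensional, and no bound depends on it quantitatively. For other classes, our upper bounds apply to the symmetric convex hull.

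**Reward compatibility.** Let $\pi^E$ be the expert's policy and $J^E=J^{\pi^E}$. Following Lazzati et al. (2025), define the (non)compatibility and the $\Delta$-compatible set by
$$\mathcal C(r)=J^*(r)-J^E(r),\qquad \mathcal R_\Delta=\{r\in\mathcal R:\mathcal C(r)\le\Delta\}.$$
On bounded functions, $\mathcal C$ is subadditive and positively homogeneous, and $0\le\mathcal C(f)\le\operatorname{osc}f$. The case $\Delta=0$ is that of an optimal expert. The case $\Delta=1$ assumes nothing about the expert.

## 3. The Usability Modulus

In this section, we formalize the question and state the answer.

### 3.1 Definitions

**Definition 1 (Usability Modulus).** For $\eta>0$, the loss of a learned reward $\hat r$ under a true reward $r$ is
$$\ell_\eta(\hat r,r)=\sup\{J^E(r)-J^\pi(r):\ J^\pi(\hat r)\ge J^*(\hat r)-\eta\}.$$
The usability modulus of $\mathcal R$ is
$$\mathcal U(\eta,\Delta)=\sup_{\text{environment},\ \pi^E}\ \inf_q\ \sup_{r\in\mathcal R_\Delta}\ \mathbb E_{\hat r\sim q}\,\ell_\eta(\hat r,r),$$
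where $q$ ranges over finitely supported distributions on $\mathfrak R$.

The reward $\hat r$ is drawn once. The optimizer then sees both $\hat r$ and $r$, and returns the most harmful $\eta$-optimal policy. If $q$ has loss at most $\epsilon$, that policy has expected true suboptimality at most $\Delta+\epsilon$. By Markov's inequality, with probability $1-\delta$ *all* $\eta$-optimal policies for $\hat r$ are $(\Delta+\epsilon)/\delta$-optimal for $r$. Section 7 shows that randomization is necessary.

**Definition 2 (Dual Dimension).** For $\alpha>0$, let $D(\alpha)$ be the largest $n$ for which there are $r_1,\dots,r_n\in\mathcal R$ and $b\in\mathbb R^n$ with
$$b+[0,\alpha]^n\subseteq\{(\langle r_1,p\rangle,\dots,\langle r_n,p\rangle):\ p\text{ a lottery}\}.$$

Thus $D(\alpha)$ counts the rewards that can be moved independently by $\alpha$. It is a fat-shattering dimension in which lotteries are the functions and rewards are the points. Finitely supported lotteries suffice, since the mean of a bounded random vector lies in the convex hull of its values. Total boundedness makes $D(\alpha)$ finite.

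We assume $D(1/4)\ge2$. This fixes the scale of the class and excludes essentially one-dimensional classes.

### 3.2 Main Results

Define
$$\Gamma(\eta,\Delta)=\sup_{0<\alpha\le1}\min\Big\{\alpha,\ \ D(\alpha)\eta+\big(D(\alpha)\eta\big)^{1/3}\min\{\alpha,\Delta\}^{2/3}\Big\}.\tag{1}$$
Taking $\alpha=1/4$ shows that $\Gamma(\eta,\Delta)\ge\eta/4$ for $\eta\le1$.

**Theorem 3 (Characterization of Usability).** *For every class $\mathcal R$ as above, every $\eta\in(0,1]$ and every $\Delta\in[0,1]$,*
$$\Gamma(\eta,\Delta)\ \lesssim\ \mathcal U(\eta,\Delta)\ \lesssim\ \Gamma(\eta,\Delta)\,\log^9(2/\eta).$$
*The upper bound is attained with $q$ supported on $\mathcal R$. The lower bound holds for every horizon $H\ge2$, with a finite environment and a deterministic expert.*

There is also an upper bound without logarithms, in terms of the dual Rademacher complexity
$$\rho_m=\sup_{r_1,\dots,r_m\in\mathcal R}\mathbb E\operatorname{osc}\Big(\frac1m\sum_{k=1}^m\sigma_kr_k\Big).$$

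**Theorem 4 (Arbitrary Expert).** *For every $m\ge1$, $\ \mathcal U(\eta,1)\le2(\rho_m+m\eta)$, with $q$ supported on $\mathcal R$.*

We prove both theorems in Sections 4 and 5. They give the remaining rows of Table 1.

**Corollary 5.** *Let $\eta\in(0,1]$.*

1. *Let $\mathcal X$ be finite, $\mathcal B\subseteq\{0,1\}^{\mathcal X}$, and $\mathcal R=\operatorname{conv}(\pm\mathcal B)$. Let $v\ge2$ be the dual VC dimension of $\mathcal B$, that is, the largest number of its members that take all $2^v$ joint values. Then $\mathcal U(\eta,1)=\Theta(\min\{1,(v\eta)^{1/3}\})$. The class of all rewards on $S\ge4$ outcomes is the case $v=\lfloor\log_2S\rfloor$.*
2. *Let $\mathcal X$ be the unit ball of $\mathbb R^N$, with $N\ge\max\{2,\eta^{-2/3}\}$, and let $\mathcal R=\{x\mapsto\theta^\top x:\|\theta\|_2\le1/2\}$. Then $\mathcal U(\eta,\Delta)=\Theta(\eta^{1/3})$ for every $\Delta$.*
3. *If $\mathcal R$ spans a space of dimension $N$, then $\mathcal U(\eta,\Delta)=\widetilde O(\min\{1,N\eta+(N\eta)^{1/3}\Delta^{2/3}\})$. This is tight for $\mathcal X=\{0,1\}^N$ and $\mathcal R=\{x\mapsto\theta^\top x:\|\theta\|_1\le1\}$.*

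*Proof.* (1) We have $D(1)\ge v$, which gives the lower bound. The expectation defining $\rho_m$ is convex in each $r_k$, so we may take $r_k\in\pm\mathcal B$. The standard Rademacher bound for VC classes then gives $\rho_m\lesssim\sqrt{v/m}$. Apply Theorem 4 with $m=\lceil v^{1/3}\eta^{-2/3}\rceil$.

(2) Here $\rho_m\le m^{-1/2}$, which gives the upper bound in the same way. The rewards $x_1/2,\dots,x_n/2$ show that $D(n^{-1/2})\ge n$ for $n\le N$. Take $n=\lfloor\eta^{-2/3}\rfloor$ and $\alpha=n^{-1/2}$ in Eq. (1).

(3) The rewards in Definition 2 are linearly independent, so $D(\alpha)\le N$. In the stated example, $D(1)=N$. ∎

## 4. Constructing Usable Rewards

In this section, we prove the upper bounds. Fix an environment and an expert.

### 4.1 A Certificate of Usability

The compatibility of $\hat r$ does not certify that $\hat r$ is usable, but its increments do. For $\hat r,r\in\mathcal R$, let
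$$G_\eta(\hat r,r)=\min\Big\{1,\ \inf_{0<t\le1}\frac{\mathcal C(\hat r-tr)-\mathcal C(\hat r)+\eta}{t}\Big\}.\tag{2}$$
Let $\mathcal V(\eta,\Delta)=\inf_q\sup_{r\in\mathcal R_\Delta}\mathbb E_{\hat r\sim q}G_\eta(\hat r,r)$, with $q$ finitely supported on $\mathcal R$.

**Lemma 6.** *We have $\ell_\eta\le G_\eta$. Moreover,*
$$\mathcal V(\eta,\Delta)\le\sup_\nu\inf_{\hat r\in\mathcal R}\mathbb E_{r\sim\nu}G_\eta(\hat r,r),$$
*where $\nu$ ranges over finitely supported distributions on $\mathcal R_\Delta$.*

*Proof.* If $\pi$ is $\eta$-optimal for $\hat r$, then
$$\mathcal C(\hat r-tr)\ge J^\pi(\hat r-tr)-J^E(\hat r-tr)\ge\mathcal C(\hat r)-\eta+t\big(J^E(r)-J^\pi(r)\big).$$
Together with $\ell_\eta\le1$, this proves the first claim.

The function $G_\eta$ takes values in $[-1,1]$ and is 1-Lipschitz in $r$ for the seminorm $\operatorname{osc}$. Up to an arbitrarily small error, we may therefore restrict $r$ to a finite net of $\mathcal R_\Delta$. The payoff vectors of the rewards $\hat r$ then form a bounded finite-dimensional set, so we may also restrict $\hat r$ to a finite set. Von Neumann's minimax theorem concludes. ∎

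It remains to find a good $\hat r$ for each prior $\nu$.

### 4.2 Arbitrary Experts

*Proof of Theorem 4.* Draw $r_1,\dots,r_m,r_1',\dots,r_m'$ independently from $\nu$, and set
$$\hat r_k=\frac1{2m}\Big(\sum_{j\le m}r_j'-\sum_{j\le k}r_j\Big)\in\mathcal R,\qquad k=0,\dots,m.$$
Taking $t=1/(2m)$ in Eq. (2) makes the following sum telescope:
$$\frac1m\sum_{k=0}^{m-1}G_\eta(\hat r_k,r_{k+1})\le2\big(\mathcal C(\hat r_m)-\mathcal C(\hat r_0)\big)+2m\eta\le2\operatorname{osc}\hat r_m+2m\eta.$$
The reward $\hat r_m$ has the law of $\frac1{2m}\sum_j\sigma_j(r_j'-r_j)$, so $\mathbb E\operatorname{osc}\hat r_m\le\rho_m$. Since $r_{k+1}$ has law $\nu$ and is independent of $\hat r_k$, some realization $\hat r$ of some $\hat r_k$ satisfies $\mathbb E_\nu G_\eta(\hat r,r)\le2(\rho_m+m\eta)$. By Lemma 6,
$$\mathcal V(\eta,\Delta)\le2(\rho_m+m\eta)\quad\text{for all }\Delta,\tag{3}$$
and the theorem follows. ∎

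### 4.3 Near-Optimal Experts

The upper bound of Theorem 3 follows from the next proposition with $\epsilon=4\Gamma(\eta,\Delta)$. If this value exceeds $1/2$, the bound is trivial.

**Proposition 7.** *If $\eta\le\epsilon\le1/2$ and $\epsilon>\Gamma(\eta,\Delta)$, then $\mathcal V(\eta,\Delta)\lesssim\epsilon\log^9(2/\epsilon)$.*

When $\Delta$ is small, the noise of the walk needs to be controlled only on policies whose values are close to the expert's *on average* over $\nu$. Such policies may still be far from the expert under a few rewards, and this prevents a direct chaining argument. We first bound a clipped process. We then remove the clipping for a constant fraction of the rewards. Finally, we iterate on the remaining rewards with smaller steps.

We use Theorem 1 of Mendelson and Vershynin (2003). It states that, for any probability measure and any $t\in(0,1)$, a class of functions bounded by 1 has $L_2$ covering number at radius $t$ at most $(2/t)^{K'\operatorname{fat}(c't)}$. Here $\operatorname{fat}$ is the fat-shattering dimension and $K',c'$ are absolute constants.

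Apply this to the functions $r\mapsto\langle r,p\rangle$ on $\mathcal R$, with $p$ a lottery. If they shatter $n$ rewards with margin $t$, then by separation the convex hull of the $2^n$ witnesses contains a cube of side $t$. Hence $\operatorname{fat}(t)\le D(t)$. Taking differences, we obtain an absolute constant $K\ge1$ such that the $L_2$ covering numbers of $\{r\mapsto\langle r,y\rangle:y\in\mathcal Y\}$ satisfy
$$\log\mathcal N(t)\le K\,D(t/K)\log(4/t),\qquad0<t\le1.\tag{4}$$

Set
$$L=\lceil\log_2(2/\epsilon)\rceil,\quad\Lambda=4L^2,\quad\epsilon_1=5K\epsilon,\quad\epsilon_2=8\Lambda\epsilon_1,\quad\epsilon_3=32L\epsilon_2,$$
$$\bar\Delta=\max\{\Delta,\epsilon\},\qquad B=\max\{\Delta,\epsilon_3\},\qquad m=\Big\lceil288L\big(KL+8B/\bar\Delta\big)^2\,\frac{\epsilon}{\eta}\Big\rceil.$$
Then $\epsilon_3\lesssim L^3\epsilon$, $B/\bar\Delta\lesssim L^3$, and $m\eta\lesssim L^7\epsilon$. Let $\operatorname{clip}$ denote the projection onto $[-8B,8B]$.

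**Lemma 8 (Clipped Process).** *For all $r_1,\dots,r_m\in\mathcal R$,*
$$\mathbb E\sup_{y\in\mathcal Y}\frac1m\sum_{k=1}^m\sigma_k\operatorname{clip}\langle r_k,y\rangle\le\epsilon_1.$$

*Proof.* Let $\alpha\in[\epsilon,1]$. Since $\Gamma<\epsilon$, the second entry of the minimum in Eq. (1) is below $\epsilon$. So $D(\alpha)\eta\le\epsilon$ and $D(\alpha)\eta\min\{\alpha,\Delta\}^2\le\epsilon^3$. Together these give
$$\sqrt{D(\alpha)}\le\sqrt{\epsilon^3/\eta}\,\big(1/\alpha+1/\bar\Delta\big).$$
Clipping does not increase covering numbers. By Dudley's entropy bound truncated at $K\epsilon$, and by Eq. (4), the expectation is at most
$$4K\epsilon+\frac{12}{\sqrt m}\int_{K\epsilon}^{\min\{8B,1\}}\sqrt{\log\mathcal N(t)}\,dt\ \le\ 4K\epsilon+12\sqrt{\frac{2KL\epsilon^3}{m\eta}}\Big(KL+\frac{8B}{\bar\Delta}\Big)\ \le\ 5K\epsilon,$$
where an integral over an empty range is zero. ∎

For a finitely supported distribution $\nu$ on $\mathcal R$, define
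$$Y_\nu=\{y\in\mathcal Y:\mathbb E_{r\sim\nu}|\langle r,y\rangle|\le B\},\qquad\|f\|_\nu=\sup_{y\in Y_\nu}\langle f,y\rangle.$$
The set $Y_\nu$ is convex and symmetric, so $\|\cdot\|_\nu$ is a seminorm.

**Lemma 9 (Removing the Clipping).** *For every such $\nu$ there is $g:\operatorname{supp}\nu\to[0,1]$ with $\mathbb E_\nu g\ge1/4$ such that $\|g(r)r\|_\nu\le4m\epsilon_2$ for all $r$, and*
$$\mathbb E\Big\|\frac1m\sum_{k=1}^m\sigma_kg(r_k)r_k\Big\|_\nu\le\epsilon_2\qquad\text{for }r_1,\dots,r_m\text{ i.i.d. from }\nu.\tag{5}$$

*Proof.* We first find $g$ satisfying Eq. (5) with $\mathbb E_\nu g\ge1/2$.

*Step 1: a game.* Call a *strategy* any map $y$ from the sample $((r_k,\sigma_k))_{k\le m}$ to $Y_\nu$. The left side of Eq. (5) is the supremum over strategies of the bilinear form
$$\Phi(g,y)=\mathbb E\Big\langle\frac1m\sum_k\sigma_kg(r_k)r_k,\ y\Big\rangle.$$
The admissible functions $g$ form a compact convex set, and the strategies form a convex set. By the minimax theorem, it suffices to find, for each strategy $y$, an admissible $g$ with $\Phi(g,y)\le\epsilon_2$.

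Average $y$ over permutations of the sample, and take its odd part under flipping all signs. This does not change $\Phi(\cdot,y)$. So we may assume that $y$ is permutation invariant and odd. Then
$$\Phi(g,y)=\mathbb E_\nu[g\psi],\qquad\psi(r)=\mathbb E[\sigma_1\langle r,y\rangle\mid r_1=r].$$
Let $A=\{r:\psi(r)>\epsilon_2\}$. We will show that $\nu(A)\le1/2$, so that $g=1-\mathbf 1_A$ works.

*Step 2: linearizing the strategy.* By the Markov brothers' inequality, $|P'(0)|\le\Lambda\max_{[0,1/2]}|P|$ for every polynomial $P$ of degree at most $L$. By finite-dimensional duality, there is a finitely supported signed measure $\mu$ on $[0,1/2]$, of total variation at most $\Lambda$, with $\int P\,d\mu=P'(0)$ for all such $P$.

Let $T_\lambda$ be the averaging operator that keeps each pair $(r_k,\sigma_k)$ with probability $\lambda$ and resamples it otherwise. Let $T_\lambda'$ act in the same way on pairs $2,\dots,m$ only. Set
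$$\tilde y=\frac1\Lambda\int T_\lambda y\,d\mu(\lambda).$$
This is again a permutation-invariant strategy, because $Y_\nu$ is convex and symmetric.

Let $y^0$ be the average of $y$ over the first pair. Then $T_\lambda y=T'_\lambda y^0+\lambda T'_\lambda(y-y^0)$, and so
$$\langle r_1,\tilde y\rangle=W+\frac1\Lambda\int\lambda T'_\lambda\varphi\,d\mu(\lambda),$$
where
$$W=\Big\langle r_1,\frac1\Lambda\int T_\lambda'y^0\,d\mu(\lambda)\Big\rangle,\qquad\varphi=\langle r_1,y-y^0\rangle.$$
The variable $W$ pairs $r_1$ with an element of $Y_\nu$ that is independent of $(r_1,\sigma_1)$. Hence $W$ does not depend on $\sigma_1$, and $\mathbb E|W|\le B$.

Fix $(r_1,\sigma_1)$ and view $\varphi$ as a function of the other pairs. We have $|\varphi|\le2$, and the mean of $\varphi$ is $\sigma_1\psi(r_1)$ because $y$ is odd. In the orthogonal Hoeffding decomposition of $\varphi$, the operator $\lambda T_\lambda'$ multiplies the component of degree $j$ by $\lambda^{j+1}$. The integral $\int\lambda^{j+1}d\mu$ equals 1 for $j=0$, vanishes for $1\le j<L$, and has absolute value at most $\Lambda2^{-L-1}$ for $j\ge L$. Therefore
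$$\langle r_1,\tilde y\rangle=W+\sigma_1\psi(r_1)/\Lambda+Z,\qquad(\mathbb EZ^2)^{1/2}\le2^{-L}\le\epsilon_1.\tag{6}$$

*Step 3: bounding $\nu(A)$.* Apply Lemma 8 to the rewards $\mathbf 1_A(r_k)r_k$ and evaluate at $\tilde y$. By permutation invariance and Eq. (6),
$$\mathbb E\big[\mathbf 1_A(r_1)\,\sigma_1\operatorname{clip}\big(W+\sigma_1\psi(r_1)/\Lambda\big)\big]\le2\epsilon_1.$$
Average the integrand over $\sigma_1$. The result is nonnegative, since $\operatorname{clip}$ is monotone. When $r_1\in A$ and $|W|\le4B$, it is at least $\min\{\psi(r_1)/\Lambda,4B\}\ge8\epsilon_1$. Since $\mathbb P(|W|>4B)\le1/4$, we obtain $8\epsilon_1(\nu(A)-1/4)\le2\epsilon_1$. Thus $\nu(A)\le1/2$.

*Step 4: bounding single terms.* We now have $g$ satisfying Eq. (5) with $\mathbb E_\nu g\ge1/2$. Jensen's inequality gives $\mathbb E_\nu\|g(r)r\|_\nu\le m\epsilon_2$. Set $g$ to zero where $\|g(r)r\|_\nu>4m\epsilon_2$, which is a set of mass at most $1/4$. By Jensen's inequality over the corresponding signs, Eq. (5) is preserved. ∎

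*Proof of Proposition 7.* Fix a finitely supported $\nu$ on $\mathcal R_\Delta$, with mean $\bar r$.

*Step 1: noise that is small in $\|\cdot\|_\nu$ is harmless.* Let $\gamma=\epsilon_3/B\le1$. We claim that
$$\|f\|_\nu\le\epsilon_3\quad\Longrightarrow\quad\mathcal C(\gamma\bar r+f)\le3\epsilon_3.\tag{7}$$
Take a policy $\pi$, and let $y=d^\pi-d^{\pi^E}$ and $s=\mathbb E_\nu|\langle r,y\rangle|$. Every $r\in\mathcal R_\Delta$ has $\langle r,y\rangle\le\Delta$, so $s\le2\Delta-\langle\bar r,y\rangle$. Also $\frac B{B+s}y\in Y_\nu$. Hence
$$\langle f,y\rangle\le\epsilon_3+\gamma s\le3\epsilon_3-\gamma\langle\bar r,y\rangle.$$
Rearranging and taking the supremum over $\pi$ proves Eq. (7).

*Step 2: peeling the prior.* Let $I=3L$ and $w_1=\nu$. For $j\in[I]$, let $a_j$ be the total mass of $w_j$ and let $\nu_j=w_j/a_j$, with $\nu_j=\nu$ if $a_j=0$. Let $g_j$ be given by Lemma 9 for $\nu_j$, and set $w_{j+1}=(1-g_j)w_j$.

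The measure $\nu'=\sum_{j\le I}g_jw_j$ satisfies $\nu-\nu'=w_{I+1}$, which has mass at most $(3/4)^{3L}\le\epsilon$. So $\bar r'=\int r\,d\nu'$ satisfies $\operatorname{osc}(\bar r-\bar r')\le\epsilon$. Since $w_j\le\nu$, we have $a_jY_\nu\subseteq Y_{\nu_j}$, and thus
$$a_j\|f\|_\nu\le\|f\|_{\nu_j}.\tag{8}$$

*Step 3: the walk.* A step draws a level $j$ uniformly from $[I]$ and a reward $r\sim\nu_j$. It equals $\xi=tr$, with $t=a_jg_j(r)/m$. Take $M=Im$ independent steps, and define
$$R_k=2\bar r-\sum_{i\le k}\xi_i,\qquad f_k=\frac kM\bar r'-\sum_{i\le k}\xi_i.$$
Since $\mathbb E\xi=\bar r'/M$, the sequence $f_k$ is a martingale. By Eq. (8) and Lemma 9, $\|\xi\|_\nu\le4\epsilon_2$, so its increments have seminorm at most $8\epsilon_2$.

Let $N_j$ be the number of steps at level $j$, so that $\mathbb EN_j=m$. Symmetrize, and split the steps of each level into blocks of size at most $m$. By Eqs. (5) and (8), with Jensen's inequality for incomplete blocks,
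$$\mathbb E\|f_M\|_\nu\le2\,\mathbb E\Big\|\sum_i\sigma_i\xi_i\Big\|_\nu\le2\sum_j\mathbb E\lceil N_j/m\rceil\,\epsilon_2\le4I\epsilon_2.$$
Let $\tau$ be the first $k$ with $\|f_k\|_\nu>8I\epsilon_2$, or $M$ if there is none. Doob's maximal inequality gives $\mathbb E\tau\ge M/2$. Moreover, $\|f_\tau\|_\nu\le8(I+1)\epsilon_2\le\epsilon_3$.

Now write
$$R_\tau=(2-\tau/M-\gamma)\bar r+(\gamma\bar r+f_\tau)+\frac\tau M(\bar r-\bar r').$$
The first coefficient lies in $[0,2]$. By subadditivity and Eq. (7),
$$\mathcal C(R_\tau)\le\mathcal C(R_0)+3\epsilon_3+\epsilon.\tag{9}$$

*Step 4: telescoping.* The step sizes sum to at most $I$. Hence $\hat r_k=R_k/(I+2)$ belongs to $\mathcal R$. By Eq. (2) and homogeneity, for every $t\in[0,1]$,
$$t\,G_\eta(\hat r_k,r)\le\mathcal C(R_k-tr)-\mathcal C(R_k)+(I+2)\eta.$$
Averaging over the next step gives
$$\frac1M\int G_\eta(\hat r_k,r)\,d\nu'(r)\le\mathbb E\big[\mathcal C(R_{k+1})-\mathcal C(R_k)\mid\xi_1,\dots,\xi_k\big]+(I+2)\eta.$$
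Sum over $k<\tau$ and take expectations. By Eq. (9) and $\mathbb E\tau\ge M/2$, some $\hat r\in\mathcal R$ satisfies
$$\int G_\eta(\hat r,r)\,d\nu'(r)\le6\epsilon_3+2\epsilon+(I+2)M\eta\lesssim L^9\epsilon.$$
Replacing $\nu'$ by $\nu$ adds at most $\epsilon$, because $G_\eta\le1$. Lemma 6 concludes. ∎

## 5. Limitations of Every Learned Reward

In this section, we prove the lower bound of Theorem 3. We use two environments, one for each summand in Eq. (1). In each, we give a prior on $\mathcal R_\Delta$ under which *every* $\hat r\in\mathfrak R$ has large average loss. This bounds the worst-case loss of every $q$ from below.

### 5.1 Menus with Payments

Fix $\alpha$. Replacing it by $\min\{\alpha,1/4\}$ lowers its term in Eq. (1) by a factor of at most 4. So we may assume $\alpha\le1/4$ and $D(\alpha)\ge2$.

Since $D(1/4)\ge1$, there are $r_0\in\mathcal R$ and outcomes $x_+,x_-$ with $\gamma_0=r_0(x_+)-r_0(x_-)\ge1/4$. These two outcomes will serve as a currency.

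Group the rewards witnessing $D(\alpha)$ into $n=\lfloor D(\alpha)/2\rfloor\ge D(\alpha)/3$ pairs. In each pair, take a linear combination whose coefficients have absolute values summing to 1 and which is equal at $x_+$ and $x_-$. This gives $r_1,\dots,r_n\in\mathcal R$ that are indifferent to the currency. Their joint range still contains a cube of side $\alpha$.

Thus, for any $\beta\in(0,\alpha]$, there are finitely supported lotteries $p_z$, indexed by $z\in\{0,1\}^n$, with $\langle r_j,p_z\rangle=b_j+\beta z_j$. For a *payment* $u\in[-1,1]$, let
$$Q(z,u)=\frac1{20}p_z+\frac{19}{40}(\delta_{x_+}+\delta_{x_-})+\frac{u-\langle r_0,p_z\rangle}{20\gamma_0}(\delta_{x_+}-\delta_{x_-}).$$
The last coefficient has absolute value at most $2/5$, so $Q(z,u)$ is a lottery.

Our environments start in a random *context*. Each action selects a pair $(z,u)$ from a finite menu that depends on the context. The outcome of this first stage is always $x_0$. The process then moves to an absorbing state whose outcome is drawn from $Q(z,u)$. Up to additive constants and the common factor $\frac{H-1}{20H}\in[\frac1{40},\frac1{20}]$, the utilities are
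$$J^\pi(r_0)=\mathbb E[u],\qquad J^\pi(r_j)=\beta\,\mathbb E[z_j],\qquad J^\pi(\hat r)=\mathbb E[F(z)+wu].$$
Here $\hat r\in\mathfrak R$ is arbitrary, $F$ is a function determined by $\hat r$, and $w=(\hat r(x_+)-\hat r(x_-))/\gamma_0$ satisfies $|w|\le4$.

We drop the common factor. Restoring it preserves $\eta$-optimality and $\Delta$-compatibility, and divides losses by at most 40.

### 5.2 Optimal Experts

**Lemma 10.** $\mathcal U(\eta,0)\gtrsim\min\{\alpha,n\eta\}$.

*Proof.* Take $\beta=\alpha$ and identify $z$ with a subset of $[n]$. The context $\omega\subseteq[n]$ is drawn by choosing a size uniformly from $\{0,\dots,n\}$, and then a uniform set of that size. The menu contains $(z,0)$ for all $z\subseteq\omega$, and $(z,-\alpha)$ for all $z$.

The expert chooses $(\omega,0)$. This is optimal for each reward $\tilde r_j=(r_0+r_j)/2\in\mathcal R$, and its value is $\alpha/4$.

Fix $\hat r$, and let $V(\omega)$ be the maximum of $F(z)+wu$ over the menu of $\omega$. The menus grow with $\omega$, so $V$ is monotone. Every $z$ is available in every context at price $\alpha$, so $V([n])-V(\emptyset)\le4\alpha$.

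Let $\pi_j$ choose an $\hat r$-best option from the menu of $\omega\setminus\{j\}$. Its value under $\tilde r_j$ is at most 0. Its suboptimality under $\hat r$ is $e_j=\mathbb E[V(\omega)-V(\omega\setminus\{j\})]$. If $V_k$ is the mean of $V$ over sets of size $k$, then
$$\sum_je_j=\frac1{n+1}\sum_{k=1}^nk\,(V_k-V_{k-1})\le4\alpha.$$
So $e_j\le8\alpha/n$ for at least half of the indices.

For such an index, follow $\pi_j$ with probability $\min\{1,n\eta/(8\alpha)\}$, and an $\hat r$-optimal policy otherwise. This policy is $\eta$-optimal for $\hat r$. No policy beats the expert under $\tilde r_j$, so $\ell_\eta(\hat r,\tilde r_j)\ge\min\{\alpha/4,n\eta/32\}$. For the other indices the loss is nonnegative. The uniform prior on the rewards $\tilde r_j$ proves the claim. ∎

### 5.3 Suboptimal Experts

**Lemma 11.** *If $\beta=\min\{\alpha,\Delta\}>0$, then $\mathcal U(\eta,\Delta)\gtrsim\min\{\beta,(n\eta)^{1/3}\beta^{2/3}\}$.*

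In this environment the expert responds to many small random incentives. A reward that ignores them earns less than the expert. A reward that responds to them is nearly indifferent between options that the true reward distinguishes.

*Proof.* Let $k=\lceil(8\beta/(n\eta))^{2/3}\rceil$ and $\zeta=\beta/\sqrt k$. Then $\zeta\le nk\eta/8$, and $\zeta\gtrsim\min\{\beta,(n\eta)^{1/3}\beta^{2/3}\}$.

The context is a uniform sign matrix $\sigma\in\{\pm1\}^{n\times k}$. The menu offers every $z$, with payment
$$u_\sigma(z)=\frac\beta{nk}\sum_{j,l}\sigma_{jl}z_j.$$
The expert maximizes the payment. By Khintchine's inequality, its mean payment is $\frac\beta{2k}\mathbb E|\sum_l\sigma_{1l}|\ge\zeta/3$. The expert is optimal for $r_0$ and at most $\beta$-suboptimal for each $\pm r_j$. All these rewards therefore lie in $\mathcal R_\Delta$.

Fix $\hat r$ and a deterministic optimal policy $z(\sigma)$ for it. Define $c_{jl}=\beta\,\mathbb E[\sigma_{jl}z_j(\sigma)]$, and let $\bar c$ be the average of these $nk$ numbers. The policy has mean payment $\bar c$, so
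$$\ell_\eta(\hat r,r_0)\ge\zeta/3-\bar c.\tag{10}$$

Fix $(j,l)$. Let $\pi^\pm$ play $z(\sigma^\pm)$, where $\sigma^\pm$ is $\sigma$ with entry $(j,l)$ set to $\pm1$. Then $J^{\pi^+}(r_j)-J^{\pi^-}(r_j)=2c_{jl}$.

Under $\hat r$, the policy $\pi^-$ can be suboptimal only when $\sigma_{jl}=1$, and $\pi^+$ only when $\sigma_{jl}=-1$. When we add their suboptimalities, all terms cancel except the payment from entry $(j,l)$. The sum is
$$\frac{w\beta}{nk}\,\mathbb E\big[z_j(\sigma^+)-z_j(\sigma^-)\big]=\frac{2wc_{jl}}{nk}.$$
So each suboptimality is at most $8|c_{jl}|/(nk)\le\eta|c_{jl}|/\zeta$.

If $c_{jl}>0$, follow $\pi^\pm$ with probability $\min\{1,\zeta/c_{jl}\}$, and $z(\sigma)$ otherwise. Both resulting policies are $\eta$-optimal, and they show that
$$\tfrac12\big(\ell_\eta(\hat r,r_j)+\ell_\eta(\hat r,-r_j)\big)\ge\min\{c_{jl},\zeta\}\ge c_{jl}-\frac{c_{jl}^2}{4\zeta}.\tag{11}$$
The left side is always nonnegative, so Eq. (11) also holds if $c_{jl}\le0$.

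By Bessel's inequality, $\sum_lc_{jl}^2\le\beta^2\operatorname{Var}z_j\le\beta^2/4$. The average of $c_{jl}^2$ is thus at most $\zeta^2/4$. Averaging Eq. (11) and adding Eq. (10) gives
$$\ell_\eta(\hat r,r_0)+\frac1{2n}\sum_j\big(\ell_\eta(\hat r,r_j)+\ell_\eta(\hat r,-r_j)\big)\ge\frac\zeta3-\frac\zeta{16}\ge\frac\zeta4.$$
The prior with mass $1/2$ on $r_0$ and the rest uniform on the $\pm r_j$ gives average loss at least $\zeta/8$. ∎

*Proof of Theorem 3, lower bound.* Let $\beta=\min\{\alpha,\Delta\}$. If $n\eta\ge\beta$, the term for $\alpha$ in Eq. (1) is $O(\min\{\alpha,n\eta\})$. Lemma 10 then applies, because $\mathcal U$ is nondecreasing in $\Delta$. If $n\eta<\beta$, the term is $O((n\eta)^{1/3}\beta^{2/3})$, and Lemma 11 applies. Take the supremum over $\alpha$. ∎

## 6. Learning Usable Rewards in the Online Setting

In this section, the dynamics and the expert are unknown.

### 6.1 Problem Setting

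The learner receives expert trajectories and may explore the environment. As in the CATY-IRL algorithm of Lazzati et al. (2025, Section 5.3), it forms the empirical mean $\widehat J^E$ of the expert's utility and an estimate $\widehat J^*$ of the optimal utility. We need only the two guarantees required there:
$$\sup_{r\in\mathcal R}|\widehat J^*(r)-J^*(r)|\le\eta,\qquad\sup_{r\in\mathcal R}|\widehat J^E(r)-J^E(r)|\le\epsilon_E.\tag{12}$$
The first accuracy is the same as that of the optimizer that will receive the reward.

### 6.2 Algorithm

1. For $f\in2\mathcal R$, set $\widehat{\mathcal C}(f)=2\widehat J^*(f/2)-\widehat J^E(f)$.
2. Form the set $\widehat{\mathcal R}=\{r\in\mathcal R:\widehat{\mathcal C}(r)\le\Delta+2\eta+\epsilon_E\}$.
3. Define $\widehat G$ by Eq. (2), with $\widehat{\mathcal C}$ in place of $\mathcal C$ and $5\eta$ in place of $\eta$.
4. Choose a finitely supported $q$ on $\mathcal R$ that minimizes $\sup_{r\in\widehat{\mathcal R}}\mathbb E_q\widehat G(\hat r,r)$ up to $\eta$. Return $\hat r\sim q$.

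### 6.3 Sample Complexity

**Theorem 12.** *Let $\eta\in(0,1]$. Whenever Eq. (12) holds,*
$$\sup_{r\in\mathcal R_\Delta}\mathbb E_{\hat r\sim q}\,\ell_\eta(\hat r,r)\lesssim\min\Big\{\big(\Gamma(\eta,\Delta)+\epsilon_E\big)\log^9\frac2\eta,\ \ \inf_m(\rho_m+m\eta)+\epsilon_E\Big\}.$$

*Proof.* Let $e=4\eta+2\epsilon_E$. By Eq. (12), $\mathcal R_\Delta\subseteq\widehat{\mathcal R}\subseteq\mathcal R_{\Delta+e}$.

Since $\widehat J^E$ is linear, the estimated increment $\widehat{\mathcal C}(\hat r-tr)-\widehat{\mathcal C}(\hat r)$ differs from the true one by at most $4\eta+t\epsilon_E$. Hence $G_\eta-\epsilon_E\le\widehat G\le G_{9\eta}+\epsilon_E$. By Lemma 6, the loss is at most $\mathcal V(9\eta,\Delta+e)+2\epsilon_E+\eta$. Eq. (3) now gives the second bound.

The inequalities $\min\{\alpha,\Delta+e\}^{2/3}\le\min\{\alpha,\Delta\}^{2/3}+e^{2/3}$ and $x^{1/3}e^{2/3}\le x+e$ give $\Gamma(9\eta,\Delta+e)\le18\,\Gamma(\eta,\Delta)+e$. Apply Proposition 7 with $\epsilon=2\Gamma(9\eta,\Delta+e)+9\eta$, or use $\mathcal V\le1$ if this exceeds $1/2$. Since $\eta\le4\Gamma(\eta,\Delta)$, the first bound follows. ∎

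**Linear MDPs.** Consider a $d$-dimensional Linear MDP and its bounded, stage-dependent linear rewards, rescaled to lie in $\mathfrak R$. In our normalization, the analysis of Lazzati et al. (2025, Section 5.4), which builds on Wagenmaker et al. (2022), gives Eq. (12) with probability $1-\delta$. Up to lower-order terms, it uses $\widetilde O(H^3d(d+\log\frac1\delta)/\eta^2)$ episodes and $\widetilde O(Hd\log\frac1\delta/\epsilon_E^2)$ demonstrations.

At each stage the rewards form a normed space of dimension at most $d$, whose dual unit ball has a $\frac12$-net of size $5^d$. The maximal inequality over these $5^dH$ functionals gives $\rho_m\lesssim\sqrt{(d+\log H)/m}$. The same data therefore yield a linear reward with expected loss
$$O\Big(\big((d+\log H)\eta\big)^{1/3}+\epsilon_E\Big),$$
for any expert and any number of states.

## 7. Discussion

**Two different dimensions.** Consider the $N$ coordinate rewards on $\{0,1\}^N$. About $\log N/\epsilon^2$ demonstrations estimate the expert's utility under all of them. Yet a loss of $\epsilon$ relative to an arbitrary expert requires $\eta\lesssim\epsilon^3/N$, however many demonstrations are available. Conversely, estimating the expert's utility under all rewards on $S$ outcomes takes about $S/\epsilon^2$ demonstrations, while $\eta$ of order $\epsilon^3/\log S$ suffices. Statistical complexity is therefore a poor guide to how safely a learned reward can be optimized.

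**Randomization is necessary.** Take two actions leading to $x_+$ and $x_-$, and an expert that chooses uniformly. Every reward has a deterministic optimal policy, which loses at least $1/16$ under $r_0$ or $-r_0$. For $\Delta=1$, the loss of a deterministic output does not vanish as $\eta\to0$.

**The horizon.** If rewards can depend on $(s,a,h)$ and the expert is deterministic, one may reward agreement with the expert's action. The usual compounding argument (Ross and Bagnell, 2010) bounds the resulting loss by $H\eta$, which is vacuous for $\eta\ge1/H$. With $S$ states and $A$ actions, Corollary 5 gives $O((\eta\log(SAH))^{1/3})$.

**Multiple environments.** A distribution over environments with a common outcome space is itself an environment, whose state records the draw. Our upper bounds then give one reward to be optimized separately in each environment, with the stated loss on average over the draw.

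**Computation.** Let $\mathcal R$ be the symmetric convex hull of $N$ rewards. The payoff $2m[\mathcal C(\hat r-r/2m)-\mathcal C(\hat r)]$ lies in $[-1,1]$ and is convex in $r$. Run exponential weights on the $2N$ signed rewards for $T$ rounds. In each round, draw $\hat r_k$ as in Section 4.2, with $k$ uniform in $\{0,\dots,m-1\}$ and $\nu$ the current weights. The expected weighted payoff is at most $2\rho_m$. By the standard regret bound, the uniform distribution on the draws attains Theorem 4 up to an expected $O(\sqrt{\log N/T})$, using $O(NT)$ evaluations of $\mathcal C$.

## 8. Related Work

**Feasible sets and compatibility.** The usability question is due to Lazzati et al. (2024, Appendix C.3; 2025, Section 7). Metelli et al. (2021, 2023) estimate sets of rewards, and Poiani et al. (2024) and Kim et al. (2026) treat suboptimal experts. Lazzati and Metelli (2025) select a centroid of the tabular feasible set, which is optimal on average under a prior. To our knowledge, no earlier work gives minimax bounds on usability.

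**Apprenticeship learning and inverse optimization.** Abbeel and Ng (2004) and Syed and Schapire (2007) compete with the expert under all rewards in a class, the latter through a zero-sum game. Their guarantees concern the policies computed by the algorithm. They do not cover other near-optimal policies of the rewards it visits. Inverse linear optimization similarly bounds the regret of recommended decisions (Gollapudi et al., 2021; Fatemi et al., 2026).

**Regularized IRL and reward hacking.** Schlaginhaufen and Kamgarpour (2026) and Villin et al. (2026) obtain estimation and transfer guarantees for linear rewards from the curvature of entropy regularization. Skalse et al. (2022) show that exact unhackability is very restrictive. Coste et al. (2024) find empirically that conservatively combined reward ensembles reduce overoptimization. Our results assume no regularization and quantify the unavoidable loss.

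**Techniques.** Random perturbation is a classical way to stabilize an optimizer (Kalai and Vempala, 2005), including an approximate one (Suggala and Netrapalli, 2020). Moran and Yehudayoff (2016) combine the minimax theorem with the dual VC dimension to build compression schemes. The reweighting in Section 4.3 is inspired by $\ell_1$ sparsification (Talagrand, 1990). The linearization in Lemma 9 adapts Pisier's (1980) method for bounding the Rademacher projection. Lemma 10 is a Margulis–Russo argument, and Lemma 11 adapts the fingerprinting method (Bun et al., 2014).

## 9. Conclusion

Although demonstrations do not identify the true reward, they suffice to produce a random reward whose near-optimal policies nearly match the expert. We have characterized, for every convex symmetric reward class, how the resulting loss depends on the optimization error and on the quality of the expert.

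**Limitations.** The logarithmic factor in Theorem 3 is unlikely to be tight. Our guarantees hold in expectation over the learned reward. The lower bounds concern the worst environment, and a particular environment may be easier. For general classes, the algorithm of Section 6 need not be computationally efficient.

**Future Directions.** It would be useful to find the optimal dependence on the failure probability, and to replace Eq. (12) by a condition attainable from offline data with partial coverage.

## References

- P. Abbeel and A. Y. Ng. Apprenticeship learning via inverse reinforcement learning. *ICML*, 2004.
- M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- T. Coste, U. Anwar, R. Kirk, and D. Krueger. Reward model ensembles help mitigate overoptimization. *ICLR*, 2024.
- P. Fatemi, H. Maskan, S. Sra, and P. Mohajerin Esfahani. Tight generalization bounds for noiseless inverse optimization. arXiv:2605.08866, 2026.
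- S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- K. Kim, S. Deshmukh, N. Vlassis, and J. Zhang. Inverse reinforcement learning without an optimal demonstrator: A feasible reward set approach. arXiv:2605.30903, 2026.
- F. Lazzati and A. M. Metelli. Generalizing behavior via inverse reinforcement learning with closed-form reward centroids. arXiv:2509.12010, 2025.
- F. Lazzati, M. Mutti, and A. M. Metelli. How does inverse RL scale to large state spaces? A provably efficient approach. *NeurIPS*, 2024.
- F. Lazzati, M. Mutti, and A. M. Metelli. Reward compatibility: A framework for inverse RL. arXiv:2501.07996, 2025.
- S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 2003.
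- A. M. Metelli, G. Ramponi, A. Concetti, and M. Restelli. Provably efficient learning of transferable rewards. *ICML*, 2021.
- A. M. Metelli, F. Lazzati, and M. Restelli. Towards theoretical understanding of inverse reinforcement learning. *ICML*, 2023.
- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.
- A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- G. Pisier. Sur les espaces de Banach K-convexes. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980.
- R. Poiani, G. Curti, A. M. Metelli, and M. Restelli. Inverse reinforcement learning with sub-optimal experts. arXiv:2401.03857, 2024.
- S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
- J. Skalse, N. Howe, D. Krasheninnikov, and D. Krueger. Defining and characterizing reward hacking. *NeurIPS*, 2022.
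- A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.
- U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.
- M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the AMS*, 1990.
- V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, and G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
- A. Wagenmaker, Y. Chen, M. Simchowitz, S. S. Du, and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.
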